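# Worst-Case Performance of Gaussian Quasi-Maximum Likelihood for Independent Vector Analysis with Nearly Correct Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Independent Vector Analysis (IVA), the Gaussian induced Cramér-Rao Lower Bound (iCRLB) bounds the asymptotic Interference-to-Source Ratio (ISR) of the Gaussian Quasi-Maximum Likelihood Estimate (QMLE). The bound is attained when the presumed covariances are exact. We determine how far above it the ISR can lie when they have relative error at most $\varepsilon\le1/2$. We consider $M$ datasets and sources made of i.i.d. frames of $n$ samples, in a high-diversity limit which excludes nearly unidentifiable sources. For one dataset the ratio of ISR to iCRLB is at most $1/(1-\varepsilon^2)$. For $M\ge2$, and the separating solution with positive scales, its worst value has exact order $(1+\varepsilon^2Mn)(1+\varepsilon^2M)^2$. We find the leading constant when $\varepsilon\to0$ and $\varepsilon^2Mn\to\infty$ with $M$ even. For fixed $\varepsilon$, the global maximizer of the quasi-likelihood can also lose a factor of order $nM^3$ while remaining consistent. For two datasets, the best redesign of the presumed model reduces the worst-case order only to $1+(\varepsilon^2n)^{2/3}$. Finally, for every $\varepsilon>0$ the ratio is unbounded over stationary Gaussian sources generated by two-tap filters in two datasets.

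## I. Introduction

Independent Vector Analysis (IVA) extends Independent Component Analysis (ICA) to several datasets whose corresponding sources may be dependent. Identifiability conditions and performance bounds are given in [3]. For Gaussian sources with known covariances, the likelihood equations form an extended "Sequentially Drilled" Joint Congruence (SeDJoCo) problem, and the Maximum Likelihood (ML) solution asymptotically attains the iCRLB [2].

When the covariances are only guessed, the same equations define a QMLE. This approach goes back to Pham and Garat [4], and its consistency in ICA is treated in [5]. Weiss, Cheema, Haardt and Yeredor [1] derived its first-order ISR in IVA. They showed that this ISR depends only on the true and presumed covariances, and concluded that the Gaussian iCRLB is an attainable lower bound. Their experiments show the ISR moving away from the bound as the guess deteriorates. It is natural to ask for a converse: does a nearly correct guess guarantee a nearly optimal ISR?

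Classical results suggest that it should. Weighted least squares with $\varepsilon$-accurate weights loses at most the Kantorovich factor $1/(1-\varepsilon^2)$, in any dimension; see [6], and [7] for estimated weights. However, the QMLE also fits one scale per source and dataset, and these scales modify its weights. For white sources that are uncorrelated across datasets, the fit is Jacobi scaling, which at worst squares a condition number [9]. We show that for correlated datasets its effect is far larger. Our contributions are:

- **The worst-case loss.** For the solution that continues the ML solution, we find the order of the high-diversity worst case, uniformly in $M$, $n$ and $\varepsilon$. We also find its leading constant for even $M$, small $\varepsilon$ and large $\varepsilon^2Mn$ (Theorem 1).
- **The global maximizer.** For fixed $\varepsilon$, choosing the scales of highest quasi-likelihood leaves the worst-case order at $nM^3$ (Theorem 2).
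- **A lower bound for all presumed models.** For two datasets, the best choice of the presumed frame covariance changes the exponent of $\varepsilon^2n$ from $1$ to exactly $2/3$ (Theorem 3).
- **A stationary example.** With two-tap filters, the normalized iCRLB tends to zero while the normalized ISR tends to an explicit positive constant (Theorem 4).

We know of no earlier worst-case result of this kind for IVA. In all statements the sample size tends to infinity first. Our examples use nearly singular source covariances, so they describe what can be guaranteed, rather than typical behavior.

Section II formulates the problem. Section III gives the worst-case analysis, Section IV the stationary example, and Section V concludes. The longer proofs are in the appendices.

### A. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. PD and PSD stand for positive definite and positive semidefinite. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

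Let $N=Mn$, and $D_x=\operatorname{diag}(x)\otimes I_n$ for $x\in\mathbb R^M$. For symmetric $N\times N$ matrices $X,Y$, define the $M\times M$ matrix $X\odot Y=Y\odot X$ by
$$x^T(X\odot Y)y=\tfrac1n\operatorname{Tr}(D_xXD_yY).$$
For PSD arguments its quadratic form is $\|X^{1/2}D_xY^{1/2}\|_F^2/n$. Hence $X\odot Y$ is PD if $X$ is PD and $Y$ is PSD with no zero diagonal $n\times n$ block.

## II. Problem Formulation

### A. The Gaussian QMLE and Its Scale Equations

We observe $X^{(m)}=A^{(m)}S^{(m)}\in\mathbb R^{K\times T}$ for $m=1,\dots,M$, with invertible $A^{(m)}$. The $k$-th rows of the matrices $S^{(m)}$ form the $k$-th Source Component Vector (SCV). The SCVs are mutually independent, with zero means and finite fourth moments.

Except in Section IV, each SCV consists of i.i.d. frames of $n$ samples, so $n=1$ gives white sources. A frame, stacked by dataset, has PD covariance $C_k\in\mathbb R^{N\times N}$. The presumed model has i.i.d. Gaussian frames with inverse covariance $P_k$. We call it *$\varepsilon$-accurate* if
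$$(1-\varepsilon)C_k^{-1}\preceq P_k\preceq(1+\varepsilon)C_k^{-1}\quad\text{for all }k.$$

Let $G^{(m)}$ be the product of the $m$-th demixing and mixing matrices, and let $g_{kj}=(G^{(m)}_{kj})_{m=1}^M$. Up to a constant, $-2/T$ times the log-quasi-likelihood converges to
$$J(G)=\sum_{k,j}g_{kj}^T(P_k\odot C_j)g_{kj}-2\sum_m\log|\det G^{(m)}|.$$
Diagonal matrices $G^{(m)}$ form a critical point exactly when each $d=g_{kk}$ solves the *scale equations* of [1]:
$$d_m(\Phi d)_m=1\quad(m=1,\dots,M),\qquad\Phi=P_k\odot C_k.\tag{1}$$
The roots of (1) are the critical points of
$$f(x)=x^T\Phi x-2\sum_m\log|x_m|.$$
On each open orthant $f$ is strictly convex and tends to infinity at the boundary and at infinity. Thus each orthant contains exactly one root, and $d^T\Phi d=M$. The existence of a root, left open in [1], is an instance of classical matrix scaling [8].

We consider two choices.

- The *principal* root is the positive one. It depends continuously on $P_k$ and equals the all-ones vector $\mathbf 1$ at $P_k=C_k^{-1}$. It therefore continues the true demixing solution.
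- A *dominant* root is a global minimizer of $f$. Any diagonal global minimizer of $J$ consists of dominant roots.

### B. The ISR and the Loss

Fix a root for each SCV, and put $P_k'=D_{g_{kk}}P_kD_{g_{kk}}$. For a pair $k\ne j$, use the coordinates $x_m=G_{kj}^{(m)}/G_{kk}^{(m)}$ and $y_m=G_{jk}^{(m)}/G_{jj}^{(m)}$. The Hessian of $J$ splits into PD blocks for the scales and one block $2H$ for each pair, where
$$H=\begin{bmatrix}P_k'\odot C_j&I\\I&P_j'\odot C_k\end{bmatrix}.$$
The part of the sample criterion that is linear in $x$ is $\frac2T\sum s_j^TD_xP_k's_k$, summed over frames, and similarly for $y$. By independence, $\sqrt T/2$ times the gradient in $(x,y)$ has a covariance $\Sigma$ with diagonal blocks
$$\Sigma_{11}=(P_k'C_kP_k')\odot C_j,\qquad\Sigma_{22}=(P_j'C_jP_j')\odot C_k.$$

If all blocks $H$ are invertible, the implicit function theorem gives a nearby extended SeDJoCo solution. For this solution, $\sqrt T(x,y)$ has limiting covariance $H^{-1}\Sigma H^{-1}$. The first-order ISR is the $m$-th diagonal entry of this matrix, divided by $T$ and multiplied by the ratio of the source powers.

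For the exact model with unit scales, $H$ and $\Sigma$ both equal the Fisher matrix $F$. Its diagonal blocks are $F_{11}=C_k^{-1}\odot C_j$ and $F_{22}=C_j^{-1}\odot C_k$. The *loss* is therefore
$$\frac{\mathrm{ISR}^{(m)}_{kj}}{\mathrm{iCRLB}^{(m)}_{kj}}=\frac{(H^{-1}\Sigma H^{-1})_{mm}}{(F^{-1})_{mm}}.\tag{2}$$

### C. The High-Diversity Worst Case

If $F$ is nearly singular, a small modeling error can make $H$ singular, even in ICA. To exclude this cause of loss, let
$$\rho=\max_{k\ne j}\|F_{11}^{-1/2}F_{22}^{-1/2}\|\in(0,1].$$
The value $\rho=1$ corresponds to singular Fisher information. Define
$$L_{\rm pr}(M,n,\varepsilon)=\lim_{r\downarrow0}\ \sup\{\text{loss (2)}:\ \text{the model is $\varepsilon$-accurate and }\rho\le r\},$$
using principal roots. The supremum includes $K$ and the indices $k,j,m$. Define $L_{\rm dom}$ likewise, using dominant roots. Lower bounds on these quantities also hold without the restriction on $\rho$.

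For a root $d$ associated with $(C,P)$, put $P'=D_dPD_d$. For PSD $R$ with no zero diagonal block, define
$$\ell_m(C,P,R)=\frac{\big[(P'\odot R)^{-1}\big((P'CP')\odot R\big)(P'\odot R)^{-1}\big]_{mm}}{[(C^{-1}\odot R)^{-1}]_{mm}}.$$
Call $R$ *admissible* if the orthogonal projector onto $\ker R$ also has no zero diagonal block.

**Lemma 1 (Reduction to one SCV).** *Fix $M$, $n$ and $\varepsilon<1$, and use principal or dominant roots.*

*(a) For small $\rho$, every $H$ is PD, and the loss (2) equals $\ell_m(C_k,P_k,C_j)+O(\rho)$, uniformly over $\varepsilon$-accurate models.*

*(b) Let $K=2$. For each $c>0$ there is a $c'$ with the following property. Suppose that all $P_k\odot C_j\succeq cI$, that $J(I)\le1/c$, and that $P_1\odot C_2$ or $P_2\odot C_1$ is at least $c'I$. Then all global minimizers of $J$ are diagonal.*

*(c) Let $(C_1,P_1)=(C,P)$ be $\varepsilon$-accurate, let $R$ be admissible, and let $C_2=P_2^{-1}=R+\eta I$. As $\eta\downarrow0$, we have $\rho\to0$, and the loss for $(k,j)=(1,2)$ tends to $\ell_m(C,P,R)$. For small $\eta$, all global minimizers of $J$ are diagonal.*

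*Proof.* See Appendix A. ∎

It therefore suffices to bound $\ell_m$ from above for all $R$, and from below for an admissible $R$.

## III. Worst-Case Performance Analysis

### A. The Role of the Scales

Put
$$W=C^{1/2}PC^{1/2},\qquad V=C^{-1/2}D_dC^{1/2}.$$
The eigenvalues of $V$ are the scales $d_m$, but its norm may be much larger than all of them.

**Lemma 2 (Kantorovich bound with fitted scales).** *If $(C,P)$ is $\varepsilon$-accurate with $\varepsilon<1$, then every root satisfies*
$$1\le\ell_m(C,P,R)\le\frac1{1-\varepsilon^2}\cdot\frac{\|V\|^2}{d_m^2}.\tag{3}$$
*For an arbitrary PD matrix $P$, (3) holds with $1/(1-\varepsilon^2)$ replaced by the condition number of $W$.*

*Proof.* Let $\mathcal Xx=C^{-1/2}D_xR^{1/2}/\sqrt n$. This maps into the matrices with the Frobenius inner product, on which $V$ and $W$ act from the left. The three matrices in $\ell_m$ are
$$C^{-1}\odot R=\mathcal X^*\mathcal X,\quad P'\odot R=\mathcal X^*V^TWV\mathcal X,\quad(P'CP')\odot R=\mathcal X^*(V^TWV)^2\mathcal X.$$
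The lower bound is now the Gauss–Markov theorem.

Put $p=\mathcal X(\mathcal X^*W\mathcal X)^{-1}e_m$ and $z=\mathcal X(\mathcal X^*\mathcal X)^{-1}e_m$. Since $V\mathcal X=\mathcal X\operatorname{diag}(d)$,
$$\ell_m=\frac{\|V^TWp\|_F^2}{d_m^2\|z\|_F^2}.$$
Moreover $W^2\preceq2W-(1-\varepsilon^2)I$ and $\langle p,Wp\rangle=\langle p,z\rangle$. Hence
$$\|Wp\|_F^2\le2\langle p,z\rangle-(1-\varepsilon^2)\|p\|_F^2\le\|z\|_F^2/(1-\varepsilon^2),$$
which proves (3).

Multiplying $P$ by a positive number changes neither $\ell_m$ nor $\|V\|/|d_m|$. A condition number $\kappa$ thus gives the factor $(\kappa+1)^2/(4\kappa)\le\kappa$. ∎

For $M=1$ we have $V=dI$, and (3) is the classical bound. For $n\ge2$ it is attained by $C=I$, $P=\operatorname{diag}(1-\varepsilon,1+\varepsilon,1,\dots,1)$ and $R=aa^T$, with $a=(\sqrt{1+\varepsilon},\sqrt{1-\varepsilon},0,\dots,0)^T$. Any further loss in IVA is due to unequal scales.

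### B. The Principal Solution

Define
$$\mu=\frac{\varepsilon^2M}8,\qquad\Lambda(\mu)=\max_{u\ge1}\big\{\mu u^2-(u-1)^2(u+1)\big\}.$$
The maximum is attained at $u_\mu=\big(1+\mu+\sqrt{(1+\mu)^2+3}\big)/3$. We have $\Lambda(\mu)\sim\mu$ at zero and $\Lambda(\mu)\sim4\mu^3/27$ at infinity. By continuity, $\Lambda(\mu)\asymp\mu(1+\mu)^2$, and $\Lambda(\theta\mu)/\Lambda(\mu)\to1$ uniformly in $\mu$ as $\theta\to1$.

**Theorem 1 (Worst-case loss).** *Uniformly over $M\ge2$, $n\ge1$ and $0<\varepsilon\le1/2$,*
$$L_{\rm pr}(M,n,\varepsilon)\asymp(1+\varepsilon^2Mn)(1+\varepsilon^2M)^2.\tag{4}$$
*Along any sequence with $M$ even, $\varepsilon\to0$ and $\varepsilon^2Mn\to\infty$,*
$$L_{\rm pr}(M,n,\varepsilon)=(1+o(1))\,n\,\Lambda(\varepsilon^2M/8).\tag{5}$$

*Proof.* See Appendices B–D. ∎

Thus a bounded loss is guaranteed exactly when $\varepsilon=O(1/\sqrt{Mn})$. The right side of (5) is asymptotic to $\varepsilon^2Mn/8$ when $\varepsilon^2M\to0$, and to $n\varepsilon^6M^3/3456$ when $\varepsilon^2M\to\infty$.

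The two factors in (4) correspond to $\|V\|^2$ and $d_m^{-2}$ in (3). The scale fit can concentrate the small errors of all $Mn$ coordinates in one direction. At the same time, it can drive the scale of one dataset towards zero.

### C. The Global Maximizer

One might hope to avoid small scales by choosing their signs to maximize the quasi-likelihood. For fixed $\varepsilon$, this does not change the order of the loss.

**Theorem 2 (Dominant roots).** *For each $0<\varepsilon\le1/2$ there is a $c(\varepsilon)>0$ such that, for all $M\ge2$ and $n\ge1$,*
$$c(\varepsilon)\,nM^3\le L_{\rm dom}(M,n,\varepsilon)\le\frac{nM^3}{(1-\varepsilon)^2}.$$
*The lower bound is realized with two Gaussian SCVs. In these examples every global minimizer of $J$ is diagonal and suffers this loss in some dataset.*

*Proof.* See Appendix E. ∎

### D. Redesigning the Presumed Model

A user who knows that a nominal covariance $C_0$ is only approximate need not take $P=C_0^{-1}$. Diagonal loading, shrinkage or any other modification is available. For $M=2$, the best possible guarantee is
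$$L_{\rm des}(n,\varepsilon)=\sup_{C_0\succ0}\ \inf_{P\succ0}\ \sup_{C,R,m}\ell_m(C,P,R),$$
where $(1-\varepsilon)C_0\preceq C\preceq(1+\varepsilon)C_0$ and principal roots are used. Here $P$ need not be close to $C_0^{-1}$, but it is chosen without knowledge of the interfering covariance $R$. Lemma 1 still applies to each pair $(C,P)$, because some multiple of $P$ is $\varepsilon'$-accurate with $\varepsilon'<1$.

**Theorem 3 (Minimax loss for two datasets).** *Uniformly over $n\ge3$ and $0<\varepsilon\le1/2$,*
$$L_{\rm des}(n,\varepsilon)\asymp1+(\varepsilon^2n)^{2/3}.$$
*The lower bound uses admissible $R$ and holds for every choice of roots.*

*Proof.* See Appendix F. ∎

## IV. A Stationary Example

We now use Finite Impulse Response (FIR) sources, the type simulated in [1], and compute the loss analytically. Let $K=M=2$, $\alpha=1-\eta^2$ and $\beta=1-\eta$. With independent standard white Gaussian noises $\xi_1,\xi_2$, set
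$$s_1^{(m)}[t]=\frac{\xi_1[t]-\beta\xi_1[t-1]+(-1)^{m-1}\big(\xi_2[t]-\alpha\xi_2[t-1]\big)}{\sqrt2}.$$
Let $s_2^{(1)},s_2^{(2)}$ be two further independent standard white Gaussian noises.

The presumed model has the correct filters and the correct second SCV. Its only error is to assign to $(\xi_1[t],\xi_2[t])$ the inverse covariance $W=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix}$. It is therefore $\varepsilon$-accurate for every $T$.

**Theorem 4 (Unbounded loss with two taps).** *Fix $0<\varepsilon\le1/2$. For small $\eta$, all global minimizers of $J$ are diagonal. For each of them, as $\eta\downarrow0$,*
$$\lim_{T\to\infty}T\,\mathrm{iCRLB}_{12}^{(1)}\sim2\eta^2,\qquad\lim_{T\to\infty}T\,\mathrm{ISR}_{12}^{(1)}\longrightarrow\frac14\left(\sqrt{\frac{9+8\varepsilon}{9-8\varepsilon}}-1\right)^2.$$

*Proof.* For fixed $\eta$, the covariances are banded block Toeplitz matrices with PD symbols. Their inverses decay exponentially away from the diagonal [12], as required in [1]. The formulas of Section II hold with normalized traces replaced by averages $\langle\cdot\rangle$ over $|z|=1$ of traces of symbols [13].

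*The scales.* The transfer matrix of the first SCV is
$$\mathcal H=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix}\operatorname{diag}(1-\beta z,\,1-\alpha z).$$
Write $d=(p+q,p-q)$ and $r=(1-\beta z)/(1-\alpha z)$. Then
$$V=\mathcal H^{-1}\operatorname{diag}(d)\mathcal H=\begin{bmatrix}p&q/r\\qr&p\end{bmatrix}.$$
Since $\langle r\rangle=\langle1/r\rangle=1$, we get $d^T\Phi d=\langle\operatorname{Tr}V^*WV\rangle=2p^2+\sigma q^2+4\varepsilon pq$, where
$$\sigma=2+(\alpha-\beta)^2\Big(\frac1{1-\alpha^2}+\frac1{1-\beta^2}\Big)\to\frac52.$$
Thus $\Phi_{11}\to9/8+\varepsilon$, $\Phi_{22}\to9/8-\varepsilon$ and $\Phi_{12}\to-1/8$. As $\Phi_{12}<0$, the dominant roots are the principal root and its negative. By (1), $d_1^2\Phi_{11}=d_2^2\Phi_{22}$. Hence $d_2/d_1\to\sqrt{(9+8\varepsilon)/(9-8\varepsilon)}$, and $q$ has a nonzero limit.

*The variances.* Since $C_2=P_2=I$, the matrices $H$ and $F$ decouple over datasets. We give their entries for the first dataset. Let
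$$k=\mathcal H^{-1}e_1=2^{-1/2}\big((1-\beta z)^{-1},(1-\alpha z)^{-1}\big)^T.$$
Then $\langle|k_1|^2\rangle\sim1/(4\eta)$ and $\langle|k_2|^2\rangle\sim1/(4\eta^2)$, so
$$F_{11}=\langle k^*k\rangle\sim\frac1{4\eta^2},\qquad H_{11}=d_1^2\langle k^*Wk\rangle\sim\frac{d_1^2}{4\eta^2}.$$
We have $|1/r|\le2$ and $|rk_1|=|k_2|$. Consequently every term of $V^*Wk$ has $L^2$ norm $O(1/\eta)$, except $q\bar rk_2$. Using $r=1+(\alpha-\beta)z/(1-\alpha z)$,
$$\Sigma_{11}=d_1^2\langle\|V^*Wk\|^2\rangle\sim\frac{d_1^2q^2(\alpha-\beta)^2(1+\alpha^2)}{2(1-\alpha^2)^3}\sim\frac{d_1^2q^2}{8\eta^4}.$$
The entries $H_{22}=F_{22}=\Sigma_{22}$ equal the power of $s_1^{(1)}$, which tends to $2$. Inverting the $2\times2$ matrices gives
$$(F^{-1})_{11}\sim4\eta^2,\qquad(H^{-1}\Sigma H^{-1})_{11}\sim2q^2/d_1^2=\tfrac12(d_2/d_1-1)^2.$$
The power ratio tends to $1/2$, which gives both formulas.

*Global optimality.* We have $P_1\odot C_2\sim I/(4\eta^2)$, while the other three matrices $P_k\odot C_j$ have PD limits. Lemma 1(b) uses only these four matrices, so it applies here. ∎

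## V. Conclusion

We determined how closely the lower bound of [1] can be guaranteed by an approximately correct model. In the high-diversity limit, a fixed accuracy bounds the loss in ICA. In IVA, the required accuracy for the principal solution is of order $1/\sqrt{Mn}$. The difference comes from the scale equations: the scales cancel from the definition of the ISR, but their ratios act as weights in the estimating equations. For two datasets, no redesign of the presumed model removes the effect.

Two questions remain open here: the minimax order for $M>2$, and the exact dependence on $\varepsilon$ in Theorem 2. Our lower bounds do not apply to procedures that re-estimate the covariances from the data.

## Appendix A: Proof of Lemma 1

(a) For either choice of root, $f(d)\le f(\mathbf1)\le(1+\varepsilon)M$. Hence
$$\prod_md_m^2\ge e^{-\varepsilon M}.\tag{6}$$
The PD matrix $C_k^{1/2}P_k'C_k^{1/2}$ therefore has trace $N$ and determinant at least $((1-\varepsilon)e^{-\varepsilon})^N$. Its spectrum lies in a compact subinterval of $(0,\infty)$ that depends only on $N$ and $\varepsilon$.

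Multiply $H$, $\Sigma$ and $F$ on both sides by $(F_{11}\oplus F_{22})^{-1/2}$. The diagonal blocks become uniformly bounded, with uniformly bounded inverses. The off-diagonal blocks of $H$ and $F$ have norm at most $\rho$. Those of $\Sigma$ are bounded, since $\Sigma$ is PSD.

Dropping all off-diagonal blocks therefore changes the upper left blocks of $H^{-1}\Sigma H^{-1}$ and $F^{-1}$ by $O(\rho)$. Evaluate their quadratic forms at the unit vector along $F_{11}^{-1/2}e_m$ to obtain (a).

(b) Suppose that $P_2\odot C_1\succeq c'I$; the other case is symmetric. A minimizer satisfies
$$c\sum_m\|G^{(m)}\|_F^2-2\sum_m\log|\det G^{(m)}|\le1/c.$$
It thus lies in a compact set of invertible matrices, independent of $c'$. It follows that $\|g_{21}\|^2=O(1/c')$. For large $c'$, the products $G^{(m)}_{11}G^{(m)}_{22}$ are then bounded away from zero.

Deleting the off-diagonal entries lowers the quadratic part of $J$ by at least $c\|g_{12}\|^2+c'\|g_{21}\|^2$. It changes the logarithmic part by $O(\|g_{12}\|\|g_{21}\|)$. For large $c'$ this is a strict improvement unless both vectors vanish.

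(c) Let $\Pi$ project onto $\ker R$. Then
$$F_{22}=P_2\odot C_1\succeq\eta^{-1}\Pi\odot C,\qquad F_{11}\succeq C^{-1}\odot R.$$
Both $\Pi\odot C$ and $C^{-1}\odot R$ are PD, so $\rho\to0$. Part (a) and continuity of $\ell_m$ in $R$ give the limit.

Next, $P_1\odot C_2\succeq P\odot R\succ0$, and $J(I)$ does not depend on $\eta$. Also $P_2\odot C_2\succeq I$, because $\|C_2^{-1/2}D_xC_2^{1/2}\|_F^2$ is at least the sum $n\|x\|^2$ of the squared eigenvalues. Part (b) applies. ∎

## Appendix B: The Upper Bounds in Theorem 1

Put $Y=V-I$, $E=W-I$ and $\bar\varepsilon=1-\varepsilon$. Multiply $(\Phi d)_m=1/d_m$ by $n(d_m-1)$ and sum over $m$. Using $\operatorname{Tr}Y=n\sum_m(d_m-1)$, we obtain
$$\operatorname{Tr}(Y^TWY)+\operatorname{Tr}(EY)+n\sum_m\frac{(d_m-1)^2}{d_m}=0.\tag{7}$$

Choose an orthonormal basis in which $Y$ is upper triangular. Its diagonal entries $y_i>-1$ are the numbers $d_m-1$, each repeated $n$ times. Let $U$ and $E'$ be the strictly upper triangular parts of $Y$ and $E$. Use $W\succeq\bar\varepsilon I$ in (7) and complete the square:
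$$\bar\varepsilon\Big\|U+\frac{E'}{2\bar\varepsilon}\Big\|_F^2+\sum_ir_i\le\frac{\|E\|_F^2}{8\bar\varepsilon}\le\frac{n\mu}{\bar\varepsilon},$$
where
$$r_i=\bar\varepsilon y_i^2+\frac{y_i^2}{1+y_i}+E_{ii}y_i+\frac{E_{ii}^2}{8\bar\varepsilon}.$$

Call $i$ *large* if $1+y_i>1/\bar\varepsilon$. In that case $y_i/(1+y_i)>\varepsilon$, so $r_i\ge\bar\varepsilon y_i^2$. Otherwise, $r_i\ge2\bar\varepsilon\big(y_i+E_{ii}/(4\bar\varepsilon)\big)^2\ge0$. Let $Z$ be $U+E'/(2\bar\varepsilon)$ with the large $y_i$ inserted on its diagonal. Then
$$\bar\varepsilon\|Z\|_F^2+\sum_{i\text{ not large}}r_i\le n\mu/\bar\varepsilon.\tag{8}$$

The usual dyadic splitting writes $E'$ as a sum of $\lceil\log_2N\rceil$ matrices, each a direct sum of submatrices of $E$. Hence $\|E'\|\le\varepsilon\lceil\log_2N\rceil$, and
$$\|V\|\le\|Z\|_F+2+\varepsilon\lceil\log_2N\rceil.\tag{9}$$

Fix $m$, and put $u=1/d_m$ and $s=1-\sqrt\varepsilon\le\bar\varepsilon$. Define
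$$\psi(u)=\frac{(u-1)^2(u+1)}{u^2}=(1-d_m)^2\Big(1+\frac1{d_m}\Big).$$
There are two cases.

- If $d_m\ge s$, then (8) gives $u^2\|Z\|_F^2\le n\mu/s^4\le n\Lambda(\mu/s^4)$.
- If $d_m<s$, each of the $n$ indices belonging to $m$ has $r_i\ge\psi(u)-2\varepsilon(1-d_m)\ge s\psi(u)$. Then (8) gives $\|Z\|_F^2\le n(\mu/s^2-\psi(u))$. Hence $u^2\|Z\|_F^2\le n\Lambda(\mu/s^2)$ and $\psi(u)\le\mu/s^2$.

In both cases $u\lesssim1+\mu$. By (3) and (9),
$$\sqrt{(1-\varepsilon^2)\ell_m}\le\sqrt{n\Lambda(\mu/s^4)}+O\big((1+\mu)(1+\varepsilon\log N)\big).$$
The first term has order $(1+\mu)\varepsilon\sqrt N$. This gives the upper bound in (4). When $\varepsilon\to0$ and $\varepsilon^2N\to\infty$, the second term is negligible and $s\to1$, which gives the upper bound in (5). ∎

## Appendix C: A Family of Models

The following construction embeds a prescribed matrix in $V$.

Take $p$ disjoint groups of datasets, with sizes $M_g\ge1$ and weights $w_g\in[1-\varepsilon,1+\varepsilon]$, and put $N_g=nM_g$. Call the remaining datasets *idle*. If $n=1$, require at least one idle dataset.

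Let $\Theta$ be a real $p\times p$ matrix with distinct real eigenvalues $v_g$ and unit eigenvectors $q_g$. For $x\in\mathbb R^p$, define $\Theta(x)$ by $\Theta(x)q_g=x_gq_g$, and set
$$f_0(x)=\sum_g\big[w_g(N_g-1)x_g^2-2N_g\log|x_g|\big]+\|\Theta(x)\|_F^2.$$

**Lemma 3 (Realization).** *There are $\varepsilon$-accurate pairs $(C,P)$, indexed by $\gamma>0$, and an admissible $R$, with the following properties for small $\gamma$. The principal and dominant roots are constant on each group. Their group values $x$ minimize $f_0$, over the positive orthant and globally, respectively. For $m$ in group $g$,*
$$\lim_{\gamma\downarrow0}\ell_m(C,P,R)=\|\Theta(x)^Tq_g\|^2/x_g^2.\tag{10}$$

*Proof.* Put $Q=[q_1\cdots q_p]$ and $\Gamma=(Q^TQ)^{-1}$. Let the columns of $\mathcal U\in\mathbb R^{N\times p}$ be the normalized indicator vectors of the groups, and let $\Pi=I-\mathcal U\mathcal U^T$. Let $W_0$ be diagonal, equal to $w_g$ on group $g$ and to $1$ on idle datasets. It commutes with $\Pi$, so the pair
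$$C=\Pi+\gamma\,\mathcal U\Gamma\mathcal U^T,\qquad P=W_0\Pi+\gamma^{-1}\mathcal U\Gamma^{-1}\mathcal U^T$$
is $\varepsilon$-accurate.

Suppose that $d\in\mathbb R^M$ has mean $x_g$ and variance $\sigma_g^2$ on group $g$. Then $\mathcal U^TD_d\,\mathcal U=\operatorname{diag}(x)$. The $g$-th column of $\Pi D_d\,\mathcal U$ is supported on group $g$ and has squared norm $\sigma_g^2$. Expanding the trace in blocks gives
$$n\,d^T\Phi d=\|\Theta(x)\|_F^2+\sum_gw_g(N_g-1)x_g^2+\sum_g\big[\gamma^{-1}+w_g(N_g-2+\gamma\Gamma_{gg})\big]\sigma_g^2+n\sum_{\rm idle}d_m^2.$$

At a root the left side equals $N$. Hence $d$ stays bounded and $\sigma_g^2=O(\gamma)$ as $\gamma\downarrow0$. By (6), the $|d_m|$ stay bounded away from zero. The signs are thus constant on each group for small $\gamma$.

Now $f$ is invariant under permutations within a group, and has one root in each orthant. The root is therefore constant on each group. On such vectors, $nf$ equals $f_0$ plus terms involving only the idle datasets. This proves the claims about the roots.

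Let $a_m=e_m\otimes\mathbf1_n/\sqrt n$. For $n\ge2$, take $R=\sum_ma_ma_m^T$. For $n=1$, let dataset $M$ be idle and take $R=\sum_{m<M}(e_m+e_M)(e_m+e_M)^T$, whose kernel is spanned by $(1,\dots,1,-1)^T$. Both choices are admissible, and both make the three matrices in $\ell_m$ diagonal. For $m$ in group $g$,
$$\ell_m=\frac{(a_m^TP'CP'a_m)(a_m^TC^{-1}a_m)}{(a_m^TP'a_m)^2}.$$
After multiplication by $\gamma M_g$, the three quadratic forms tend to $x_g^2\|\Theta(x)^Tq_g\|^2$, $1$ and $x_g^2$, respectively. This is (10). ∎

We shall take $\Theta$ upper triangular. Write $x[g_0,\dots,g_r]$ for the divided difference of the values $x_g$ at the nodes $v_g$. The classical formula for a function of a triangular matrix [11, Ch. 4] gives, for $g<h$,
$$\Theta(x)_{gh}=\sum_{g=g_0<\dots<g_r=h}\Theta_{g_0g_1}\cdots\Theta_{g_{r-1}g_r}\,x[g_0,\dots,g_r].\tag{11}$$
At $x=v$, first divided differences equal $1$ and higher ones vanish.

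## Appendix D: The Lower Bounds in Theorem 1

We choose a positive $v$, and then choose the weights so that $v$ is a critical point of $f_0$. By convexity it is then the positive minimizer. Let $\varphi_g$ be the derivative of $\frac12\sum_{i<j}\Theta(x)_{ij}^2$ with respect to $x_g$ at $v$. The condition is
$$(w_g-1)(N_g-1)v_g=N_g(1/v_g-v_g)-\varphi_g.\tag{12}$$

Consider a sequence as in (5), and fix $\theta\in(0,1)$. We use two groups, labeled $+$ and $-$, with $v_\pm=1\pm\varepsilon/4$ and $N_\pm\sim N/2$. Suppose that
$$\tfrac\varepsilon2|\varphi_\pm|=(\theta+o(1))\,n\mu.\tag{13}$$
Then (12) defines weights with $|w_\pm-1|\le(1+\theta+o(1))\varepsilon/2$, which are eventually allowed. By passing to subsequences, it suffices to treat two cases.

*Case I: $\mu\to0$.* Here $n\to\infty$, so no idle dataset is needed. Take $M_\pm=M/2$ and
$$\Theta=\begin{bmatrix}v_+&b\\0&v_-\end{bmatrix},\qquad b^2=\theta n\mu.$$
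Then $\varphi_\pm=\pm2b^2/\varepsilon$, so (13) holds. By (10), the loss in group $+$ is $1+b^2/v_+^2\sim n\Lambda(\theta\mu)$.

*Case II: $\mu$ is bounded away from zero.* Here $M\to\infty$. Take $M_\pm=M/2-1$, one idle dataset, and a group $0$ with $M_0=w_0=1$. Put
$$u=u_{\theta\mu},\qquad v_0=1/u,\qquad h=1-v_0,\qquad h_\pm=v_\pm-v_0.$$
Then $h$ is bounded away from zero and $h_\pm\sim h$. Define
$$\Theta=\begin{bmatrix}v_0&b&b\\0&v_+&a\\0&0&v_-\end{bmatrix},\qquad2b^2=n\big(\theta\mu-\psi(u)\big)=\frac{n\Lambda(\theta\mu)}{u^2},$$
$$a=h_++h_-+\frac{h_+h_-\,n(u-1/u)}{b^2}.$$
Since $u\asymp1+\theta\mu$, we have $b^2\asymp\theta n\mu$. By (11),
$$\varphi_0=-\frac{b^2}{h_+}-\frac{b^2}{h_-}+\frac{ab^2}{h_+h_-}=n(u-1/u),$$
$$\varphi_\pm=\frac{b^2}{h_\pm}\pm\frac2\varepsilon\Big(a^2+\frac{ab^2}{h_\pm}\Big).$$
The first identity is (12) for group $0$. Since $h(u-1/u)=\psi(u)$,
$$ab^2/h_\pm\sim2b^2+n\psi(u)=\theta n\mu.$$
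In particular $a=O(1)$, and (13) follows. By (10), the loss in group $0$ is $1+2b^2u^2=1+n\Lambda(\theta\mu)$.

Letting $\theta\uparrow1$ completes the proof of (5).

*The uniform bound.* Suppose that $\zeta=L_{\rm pr}/[(1+n\mu)(1+\mu)^2]$ tends to zero along some sequence. Since $L_{\rm pr}\ge1$, we have $n\mu\to\infty$. Choose $\omega\to\infty$ so slowly that $n\mu/\omega^2\to\infty$ and $\omega^6\zeta\to0$.

Apply the constructions above with accuracy $\varepsilon/\omega$ and $2\lfloor M/2\rfloor$ datasets, leaving any further dataset idle. They give $L_{\rm pr}\gtrsim\omega^{-6}n\mu(1+\mu)^2$, contradicting $\omega^6\zeta\to0$. This proves (4). ∎

## Appendix E: Proof of Theorem 2

*Upper bound.* We use [10, Theorem 1.1], which builds on work of Ortega-Moreno and Zhao. It concerns a real polynomial of degree $M$ that does not vanish identically on the unit sphere. Every maximizer of its absolute value on the sphere has angular distance at least $\pi/(2M)$ from its zeros there.

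A dominant root maximizes $|\prod_mx_m|$ on the ellipsoid $x^T\Phi x=M$. Apply the cited theorem in the inner product defined by $\Phi$. It shows that $|d_m|$ is at least $\sin(\pi/2M)\ge1/M$ times the maximum of $x_m$ on the ellipsoid. That maximum is at least $(1+\varepsilon)^{-1/2}$, because $\mathbf1^T\Phi\mathbf1\le(1+\varepsilon)M$.

Thus $d_m^{-2}\le(1+\varepsilon)M^2$. Also $(1-\varepsilon)\|V\|^2\le\operatorname{Tr}(V^TWV)=N$. Substitution in (3) gives the upper bound.

*Lower bound.* The idea is to force the scales of many datasets to sample a smooth function that changes sign. One of the samples must then be small.

Fix a sufficiently small $\theta=\theta(\varepsilon)\le1/8$. Let $M$ be sufficiently large in terms of $\varepsilon$ and $\theta$. All estimates below are uniform in $n$. In Lemma 3, use the following groups.

- Groups $1,2,3$ each have $\lfloor M/4\rfloor$ datasets. Put $N'=n\lfloor M/4\rfloor$. Choose their weights so that $\tilde w_g=(w_g(N'-1)+1)/N'$ equals $1-\varepsilon/2$, $1$ and $1+\varepsilon/2$, respectively. This is allowed for $N'\ge2$. Set $v_g=\tilde w_g^{-1/2}$.
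- There are $r=2\lfloor\theta M/2\rfloor$ further groups $i$, each with one dataset and weight $1$. Their nodes $v_i$ are the midpoints of $r$ equal subintervals of $[-1/2,1/2]$.

At least one dataset remains idle. The nonzero off-diagonal entries of $\Theta$ are $\Theta_{12}=\Theta_{23}=a=\sqrt{\theta N'}$ and $\Theta_{3i}=\sqrt n$. By (11),
$$\begin{aligned}f_0(x)={}&N'\sum_{g=1}^3(\tilde w_gx_g^2-2\log|x_g|)+a^2\big(x[1,2]^2+x[2,3]^2\big)+a^4x[1,2,3]^2\\&+n\sum_i\Big(x_i^2-2\log|x_i|+x[3,i]^2+a^2x[2,3,i]^2+a^4x[1,2,3,i]^2\Big).\end{aligned}$$

Subtract from each summand of the first sum its minimum, attained at $|x_g|=v_g$. What remains of it is at least $N'\tilde w_g(|x_g|-v_g)^2$. All other summands are nonnegative. At $x=v$ the total is $O(\theta N')$, since $\sum_i\log(1/|v_i|)=O(r)$. Every global minimizer therefore satisfies
$$|x_g|=v_g+O(\sqrt\theta)\quad(g\le3),\qquad x[1,2,3]^2=O\big(1/(\theta N')\big).$$

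The three points $(v_g,\pm v_g)$ are collinear only when the signs agree. For small $\theta$ and then large $M$, the signs of $x_1,x_2,x_3$ must therefore agree. Since $f_0$ is even, we may take them positive.

Let $\pi$ be the quadratic polynomial interpolating $x_1,x_2,x_3$ at $v_1,v_2,v_3$. Its coefficients differ from those of the identity function by $O_\varepsilon(\sqrt\theta)$. It thus has a zero in $[-1/4,1/4]$, and $|\pi'|\le2$ on $[-1/2,1/2]$. Hence some $i$ has $|\pi(v_i)|\le1/r$.

For this $i$,
$$x[1,2,3,i]=\frac{x_i-\pi(v_i)}{\omega_i},\qquad\omega_i=\prod_{g\le3}(v_i-v_g),\qquad|\omega_i|\asymp1.$$
The equation $\partial f_0/\partial x_i=0$ reads $Ax_i^2-Bx_i=1$, where $A\ge a^4/\omega_i^2$ and $B=a^4\pi(v_i)/\omega_i^2+O_\varepsilon(a^2)$. Consequently
$$|x_i|\le|B|/A+A^{-1/2}\le1/r+O_\varepsilon(a^{-2})=O_\varepsilon(1/M).$$

The eigenvector $q_i$ is supported on the coordinates $1,2,3,i$, where it is proportional to
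$$\Big(\frac{a^2\sqrt n}{\omega_i},\ \frac{a\sqrt n}{(v_i-v_2)(v_i-v_3)},\ \frac{\sqrt n}{v_i-v_3},\ 1\Big).$$
Thus $q_i=\pm e_1+O(1/a)$. The second entry of $\Theta(x)^Tq_i$ is then $\pm a\,x[1,2]+O(1)$, whose modulus is at least $a/2$. By (10), the loss is at least $a^2/(4x_i^2)\ge c(\varepsilon)nM^3$.

It remains to treat $M$ bounded in terms of $\varepsilon$. Use Case I of Appendix D on two datasets, with $\theta=1/2$ and a fixed, sufficiently small accuracy $\varepsilon'\le\varepsilon$. For large $n$ its loss is at least $c(\varepsilon)n$. The only coupling term in $f_0$ is a positive multiple of $(x_+-x_-)^2$, so the global minimizers are $\pm v$. When $n$ is also bounded, use $\ell_m\ge1$.

Finally, Lemma 1(c) realizes each example with two Gaussian SCVs and diagonal global minimizers, after a slight decrease of $c(\varepsilon)$. ∎

## Appendix F: Proof of Theorem 3

Index coordinates by (dataset, time). For $M=2$, subtracting the two scale equations gives
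$$d_2^2/d_1^2=\Phi_{11}/\Phi_{22}.\tag{14}$$

*Lower bound.* Put $\chi=(n/\varepsilon)^{2/3}\ge2$ and $\varrho=\sqrt{1-1/\chi}$. Let $C_0$ be the identity, except for a correlation $\varrho$ between coordinates $(1,1)$ and $(2,1)$. We use two true covariances. They are obtained by setting the variances of $(1,2),\dots,(1,n)$ to a common value $s\in\{1,1+\varepsilon\}$.

Let $P$ be any PD matrix, and let $p_j$ be its diagonal entry at $(1,j)$. Choose $i\ge2$ with the least $p_i$, and put
$$\lambda=\max\{1,\ p_1/(\chi p_i)\}.$$
We have $n\Phi_{11}=p_1+s\sum_{j\ge2}p_j$, whereas $\Phi_{22}$ does not depend on $s$. By (14), passing from $s=1$ to $s=1+\varepsilon$ multiplies $|d_2/d_1|$ by a factor $1+\zeta$, with
$$1\ge\zeta\gtrsim\varepsilon\min\{1,n/(\lambda\chi)\}.$$

The same factor multiplies the modulus of $\vartheta=-P'_{(2,1),(1,1)}/P'_{(1,1),(1,1)}$. For one of the two values of $s$, it follows that $|\vartheta-\varrho|\ge\varrho\zeta/(2+\zeta)\gtrsim\zeta$. Fix that value. Since $C$ is block diagonal in time, retaining only time $1$ gives
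$$(P'CP')_{(1,1),(1,1)}\ge d_1^4p_1^2\big(\chi^{-1}+(\vartheta-\varrho)^2\big).$$

Take $R=R_1\oplus e_1e_1^T$, where $R_1=e_1e_1^T$ if $\lambda=1$, and $R_1=e_1e_1^T/p_1+e_ie_i^T/p_i$ otherwise. This is admissible because $n\ge3$, and the three matrices in $\ell_1$ are diagonal. The diagonal entry of $C^{-1}$ is $\chi$ at $(1,1)$ and at least $2/3$ at $(1,i)$. In both cases we obtain
$$\ell_1\ge\frac\lambda6\big(1+\chi(\vartheta-\varrho)^2\big)\gtrsim\lambda+\lambda\chi\varepsilon^2\min\Big\{1,\frac n{\lambda\chi}\Big\}^2.$$
If $\lambda\chi\le n$, the last expression is at least $\chi\varepsilon^2=(\varepsilon^2n)^{2/3}$. Otherwise, the arithmetic-geometric mean inequality bounds it below by $2\varepsilon n/\sqrt\chi=2(\varepsilon^2n)^{2/3}$. Together with $\ell_1\ge1$, this proves the lower bound.

*Upper bound.* Invertible changes of coordinates within each dataset commute with $D_x$ and preserve the problem. In canonical correlation coordinates, $C_0$ is a direct sum over time of the matrices
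$$\Gamma_i=\begin{bmatrix}1&\varrho_i\\\varrho_i&1\end{bmatrix},\qquad0\le\varrho_i<1.$$
Put $\chi_i=1/(1-\varrho_i^2)$, with $\chi_1$ the largest. Choose $P=\bigoplus_i\lambda_i\Gamma_i^{-1}$, where $\lambda_1=\lambda\ge1$ and all other $\lambda_i=1$. For every allowed $C$, the condition number of $W$ is at most $3\lambda$.

Let $c_{mi}$ be the true variance at $(m,i)$, so that $n\Phi_{mm}=\sum_i\lambda_i\chi_ic_{mi}$. Evaluate the bilinear form $C-C_0$ on the vectors $(1,1)$ and $(1,-1)$ at time $i$. This gives
$$|c_{1i}-c_{2i}|\le\varepsilon\sqrt{2(1+\varrho_i)\cdot2(1-\varrho_i)}=2\varepsilon/\sqrt{\chi_i}.$$
By (14), $d_1\asymp d_2$, and
$$\tau:=\frac{|d_1-d_2|}{d_1+d_2}\le\frac{|\Phi_{11}-\Phi_{22}|}{\Phi_{11}+\Phi_{22}}\le2\varepsilon\frac{\sum_i\lambda_i\sqrt{\chi_i}}{\sum_i\lambda_i\chi_i}.$$
Also $\|V\|^2\le3\|C_0^{-1/2}D_dC_0^{1/2}\|^2$ and $\|\Gamma_i^{-1/2}\operatorname{diag}(1,-1)\Gamma_i^{1/2}\|\le2\sqrt{\chi_i}$. Lemma 2 therefore yields
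$$\ell_m\lesssim\lambda(1+\tau^2\chi_1).$$

Put $y=\sum_i\sqrt{\chi_i/\chi_1}$, and choose $\lambda$ as follows.

- If $y\ge(\varepsilon n^2)^{1/3}$, take $\lambda=1$. Cauchy–Schwarz gives $\sum_i\chi_i\ge\chi_1y^2/n$, so $\tau\sqrt{\chi_1}\le2\varepsilon n/y$. Hence $\ell_m\lesssim1+(\varepsilon^2n)^{2/3}$.
- Otherwise, take $\lambda=1+\varepsilon y$. Then $\tau\sqrt{\chi_1}\le2\varepsilon(1+y/\lambda)\le3$. Hence $\ell_m\lesssim1+\varepsilon y\le1+(\varepsilon^2n)^{2/3}$.

The choice of $P$ depends only on $C_0$ and $\varepsilon$, as required. ∎

## References

[1] A. Weiss, S. A. Cheema, M. Haardt, and A. Yeredor, "Performance analysis of the Gaussian quasi-maximum likelihood approach for independent vector analysis," arXiv:2008.13189.

[2] A. Weiss, A. Yeredor, S. A. Cheema, and M. Haardt, "The extended 'sequentially drilled' joint congruence transformation and its application in Gaussian independent vector analysis," arXiv:2008.13199.

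[3] M. Anderson, G.-S. Fu, R. Phlypo, and T. Adalı, "Independent vector analysis: Identification conditions and performance bounds," arXiv:1303.7474.

[4] D. T. Pham and P. Garat, "Blind separation of mixture of independent sources through a quasi-maximum likelihood approach," *IEEE Trans. Signal Process.*, vol. 45, 1997.

[5] A. Weiss, A. Yeredor, S. A. Cheema, and M. Haardt, "On consistency and asymptotic uniqueness in quasi-maximum likelihood blind separation of temporally-diverse sources," *Proc. ICASSP*, 2018.

[6] P. Bloomfield and G. S. Watson, "The inefficiency of least squares," *Biometrika*, vol. 62, 1975.

[7] H. Kurata and T. Kariya, "Least upper bound for the covariance matrix of a generalized least squares estimator in regression with applications to a seemingly unrelated regression model and a heteroscedastic model," *Ann. Statist.*, vol. 24, 1996.

[8] A. W. Marshall and I. Olkin, "Scaling of matrices to achieve specified row and column sums," *Numer. Math.*, vol. 12, 1968.

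[9] A. Jambulapati, J. Li, C. Musco, A. Sidford, and K. Tian, "Fast and near-optimal diagonal preconditioning," arXiv:2008.01722.

[10] A. Glazyrin, R. Karasev, and A. Polyanskii, "Covering by planks and avoiding zeros of polynomials," arXiv:2112.05382.

[11] N. J. Higham, *Functions of Matrices: Theory and Computation*. SIAM, 2008.

[12] S. Demko, W. F. Moss, and P. W. Smith, "Decay rates for inverses of band matrices," *Math. Comp.*, vol. 43, 1984.

[13] J. Gutiérrez-Gutiérrez and P. M. Crespo, "Block Toeplitz matrices: Asymptotic results and applications," *Found. Trends Commun. Inf. Theory*, vol. 8, 2012.
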